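\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dbF}{\mathbb F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\bC}{\mathbf C}
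\newcommand{\bD}{\mathbf D}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{A necessary and sufficient condition for the equivalence of time and norm optimal controls of linear stochastic differential equations with constant coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimal time and minimal norm control problems for linear stochastic differential equations with constant coefficients, square-integrable controls, and a random target that becomes known at time $T_0$. For exactly controllable systems with scalar noise, Yanqing Wang proved that the two problems are equivalent whenever the minimal time is finite and exceeds $T_0$. We determine all systems, with noise of any finite dimension, for which this conclusion holds, and we express the criterion algebraically. Every null controllable system satisfies it. The proof rests on an alternative that needs no controllability assumption: either the target is reachable only at a locally finite set of times, or the squared minimal norm is finite and real analytic on $(T_0,\infty)$.
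\end{abstract}

\noindent{\bf Keywords:} minimal time control, minimal norm control, stochastic differential equation, null controllability, Riccati equation

\medskip
\noindent{\bf AMS 2020 subject classification:} 49N10, 93B05, 93E20

\section{Introduction}

Let $W=(W_1,\dots,W_d)$ be a standard Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, and let $\dbF=\{\cF_t\}_{t\ge0}$ be its augmented filtration. We write $L^2_{\cF_t}$ for the space of square-integrable, $\cF_t$-measurable random vectors in $\R^n$. For $0\le T\le\infty$, $\cU_T$ is the Hilbert space of progressively measurable $\R^m$-valued processes with $\|u\|^2=\E\int_0^T|u|^2\rd t<\infty$; thus $\cU_0=\{0\}$. For a positive semidefinite operator $Q$ we put $|a|_Q^2=\lan Qa,a\ran$. The index $j$ always runs over $1,\dots,d$, and $c$ denotes positive constants.

Our subject is the controlled stochastic differential equation (SDE)
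\begin{equation}\label{sys}
\mathrm dx(t)=\big[Ax(t)+Bu(t)\big]\rd t+\sum_j\big[C_jx(t)+D_ju(t)\big]\rd W_j(t),\qquad t\ge0,
\end{equation}
with arbitrary constant matrices $A,C_j\in\R^{n\times n}$ and $B,D_j\in\R^{n\times m}$. Its solution with $x(0)=x_0\in\R^n$ is written $x(\cdot\,;x_0,u)$.

One may try to reach a target as early as possible with a given amount of energy, or at a given time with as little energy as possible. For heat equations, the question whether these two problems have the same solutions was studied in \cite{WZ,QW}; a stochastic heat equation is treated in \cite{LYZ}. Minimal norm controls for exactly controllable SDEs were investigated in \cite{Gashi,WYYY,BSX}, and for mean-field SDEs in \cite{AGW}. The work closest to ours is \cite{Wang}, which compares the two problems for \eqref{sys} with $d=1$ under the following assumption.

\medskip
\noindent{\bf (A)} The system is exactly controllable: every $x_0\in\R^n$ can be steered to every element of $L^2_{\cF_T}$, at every time $T>0$.

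\medskip
This assumption is restrictive. Let $\bC$ and $\bD$ be the matrices obtained by stacking the $C_j$ and the $D_j$ vertically. Then (A) forces $\operatorname{rank}\bD=dn$; see \cite{Peng} for $d=1$ and \cite[Theorem 3]{LW} in general. It therefore excludes every system controlled only through its drift.

We use the formulation of \cite{Wang}. A \emph{target} is a random vector $\xi$ that belongs to $L^2_{\cF_t}$ for some $t\ge0$, and $T_0$ denotes the least such $t$. Given $x_0$, $\xi$, and numbers $M,T\ge0$, Problems $(TP)^M$ and $(NP)^T$ are, respectively,
\begin{align*}
T(M)=T(M,x_0,\xi)&=\inf\big\{t\ge0\ \big|\ x(t;x_0,u)=\xi\text{ for some }u\in\cU_\infty\text{ with }\|u\|\le M\big\},\\
N(T)=N(T,x_0,\xi)&=\inf\big\{\|u\|\ \big|\ u\in\cU_T,\ x(T;x_0,u)=\xi\big\}.
\end{align*}
Here $\inf\emptyset=\infty$. In particular, $N(T)=\infty$ for $T<T_0$.

\begin{definition}
A \emph{minimal time control} is a $u\in\cU_\infty$ with $\|u\|\le M$ and $x(T(M);x_0,u)=\xi$, where $T(M)<\infty$. A \emph{minimal norm control} is a $u\in\cU_T$ with $x(T;x_0,u)=\xi$ and $\|u\|=N(T)$.
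\end{definition}

\begin{definition}\label{def-eq}
Problems $(TP)^M$ and $(NP)^T$ are \emph{equivalent} if
\begin{enumerate}
\item[(i)] both have optimal controls;
\item[(ii)] every minimal time control, restricted to $(0,T)$, is a minimal norm control;
\item[(iii)] every minimal norm control, extended by zero, is a minimal time control.
\end{enumerate}
\end{definition}

The main result of \cite{Wang}, Theorem 2.11, says that for $d=1$ assumption (A) implies the following property.

\medskip
\noindent{\bf (E)} For every $x_0$, every target $\xi$ and every $M\ge0$ with $T_0<T(M)<\infty$, Problems $(TP)^M$ and $(NP)^{T(M)}$ are equivalent.

\medskip
It is deduced there from the local $\frac14$-H\"older continuity of $N^2$ \cite[Theorem 2.9]{Wang}.

We characterize (E). Let $\cN$ be the set of initial states that can be steered to $0$ at some positive time. Let $\cE$ be the set of deterministic vectors that can be reached from some initial state at some positive time. Both turn out to be subspaces of $\R^n$, and \eqref{sys} is called \emph{null controllable} if $\cN=\R^n$. For subspaces $X,Y\subset\R^n$, set
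\[
\Gamma(X,Y)=\big\{a\in\R^n\ \big|\ \exists\,u\in\R^m:\ Aa+Bu\in X,\ \ C_ja+D_ju\in Y\text{ for all }j\big\},
\]
and consider the two conditions

\medskip
\noindent{\bf (H1)} $\cE\subset\Gamma(\cN,\cN)$;

\noindent{\bf (H2)} $\cN=\{0\}$ and $\ker B\cap\ker\bD=\{0\}$.

\medskip
Condition (H2) describes the degenerate systems in which the initial and terminal states determine the control. Our results, valid for every $d$, are as follows.

{\bf (a)} Equivalence. \emph{Property {\rm(E)} holds if and only if {\rm(H1)} or {\rm(H2)} holds} (Theorem \ref{main}). In particular, null controllability is sufficient. When (E) fails, Proposition \ref{pairs} identifies the data $(x_0,\xi)$ responsible.

{\bf (b)} Regularity. For every system \eqref{sys} and all $x_0$ and $\xi$, either $N$ is finite only on a locally finite set, or $N^2$ is finite and real analytic on $(T_0,\infty)$ (Theorem \ref{alt}). Under (A), and if $T_0>0$, analyticity extends to $T_0$ (Proposition \ref{endpoint}).

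{\bf (c)} Zero target. If $\xi=0$ and $x_0\in\cN\setminus\{0\}$, then $N$ decreases strictly on the whole of $(0,\infty)$, and $(TP)^{N(T)}$ is equivalent to $(NP)^T$ for every $T>0$ (Theorem \ref{zero}).

{\bf (d)} Algebraic form. The space $\cE$ is given by a finite recursion of subspaces, governed by the growth rates in a parametric algebraic Riccati equation (Theorem \ref{E-thm}). Combined with the null controllability criterion of L\"u and Wang \cite{LW}, this decides (E) in finitely many steps when the coefficients are algebraic numbers.

\medskip
Without (A), the system cannot in general be rewritten as a backward SDE, as it is in \cite{Wang}, and its reachable set need not be closed. We condition on $\cF_{T_0}$ instead, which makes the target deterministic. A trajectory joining two deterministic points then turns out to follow, modulo $\cN$, a linear flow that neither the noise nor the control affects. As a result, the dependence of reachability on $T$ takes place in a finite-dimensional space of random variables.

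Several of our tools have earlier sources. Controlled invariant subspaces come from geometric control theory \cite{Wonham}; see \cite{SYZ} for a related reduction to the stabilizable states of an SDE. Singular Riccati equations were linked to stochastic null controllability in \cite{ST,HT}. Weighted integrability conditions for the attainability of a terminal constraint appear, for scalar problems, in \cite{BV}. The idea of exploiting semialgebraic dependence on a decay rate is taken from \cite{LW}. Letting the parameter of a Riccati feedback blow up at the final time is a known device in deterministic finite-time stabilization; see \cite{Zhou}.

Section \ref{general} proves (a) and (b), Section \ref{sec-zero} proves (c), and Section \ref{sec-alg} proves (d) and closes with an example.

\section{Minimal time and norm control problems with a general target}\label{general}

Let $L_T:\cU_T\to L^2_{\cF_T}$ be the bounded operator $L_Tu=x(T;0,u)$. If $N(T)<\infty$, the controls steering $x_0$ to $\xi$ at time $T$ form a translate of $\ker L_T$. So the minimal norm control exists and is unique: it is the element of this translate that is orthogonal to $\ker L_T$. It depends linearly on $(x_0,\xi)$. The definitions also give
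\begin{equation}\label{TM}
T(M)=\inf\{t\ge0\mid N(t)\le M\};
\end{equation}
compare \cite{QW} and \cite[Lemma 2.2]{Wang}.

\begin{lemma}\label{lsc}
The function $N$ is lower semicontinuous on $[0,\infty)$. Hence the infimum in \eqref{TM} is attained when it is finite.
\end{lemma}

\begin{proof}
Let $t_k\to t$ and $N(t_k)\to\ell<\infty$. Let $u_k$ be the minimal norm controls, extended by zero, and let $x_k$ be their states. Along a subsequence, $u_k\rightharpoonup u$ in $\cU_\infty$. Then $\|u\|\le\ell$ and $x_k(t)\rightharpoonup x(t;x_0,u)$.

The difference $\xi-x_k(t)=x_k(t_k)-x_k(t)$ is the sum of a Lebesgue integral, which tends to $0$ in $L^2$, and a stochastic integral $I_k$ over the interval between $t$ and $t_k$, which is bounded in $L^2$. For square-integrable $\eta$,
\[
|\E\lan I_k,\eta\ran|=\big|\E\big\lan I_k,\E[\eta|\cF_{t_k}]-\E[\eta|\cF_t]\big\ran\big|\to0,
\]
because square-integrable Brownian martingales are continuous in $L^2$. Thus $x(t;x_0,u)=\xi$ and $N(t)\le\ell$.
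\end{proof}

We now study deterministic endpoints. For $\tau>0$ and $a,b\in\R^n$, put
\[
q_\tau(a,b)=N^2(\tau,a,b),\qquad \cR_\tau=\{(a,b)\mid q_\tau(a,b)<\infty\}.
\]
By linearity, $\cR_\tau$ is a subspace of $\R^{2n}$, and $q_\tau$ is a nonnegative quadratic form on it.

\begin{lemma}\label{dp}
Let $s\ge0$, $\tau>0$ and $\zeta,\xi\in L^2_{\cF_s}$. There is a control steering $x(s)=\zeta$ to $x(s+\tau)=\xi$ if and only if $(\zeta,\xi)\in\cR_\tau$ a.s. In that case the least value of $\E\int_s^{s+\tau}|u|^2\rd t$ is $\E q_\tau(\zeta,\xi)$. Consequently,
\begin{equation}\label{DP}
N^2(s+\tau,x_0,\xi)=\inf_{u\in\cU_s}\Big\{\|u\|^2+\E q_\tau\big(x(s;x_0,u),\xi\big)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
The Brownian motion $W'=W(s+\cdot)-W(s)$ is independent of $\cF_s$, and $\cF_{s+t}$ is generated by $\cF_s$ and $W'|_{[0,t]}$. Let $\cU'$ and $Y'$ be the spaces of controls and of terminal states on $[0,\tau]$ built on $W'$. Let $\Phi:\R^n\times\cU'\to Y'$ be the corresponding terminal state map.

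By independence, the assignment $1_G\otimes h\mapsto1_Gh$, for $G\in\cF_s$, extends to isometries from $L^2(\Omega,\cF_s;\cU')$ into the space of controls on $(s,s+\tau)$, and from $L^2(\Omega,\cF_s;Y')$ into $L^2_{\cF_{s+\tau}}$. Both are onto. Indeed, such products span a dense subspace of each $L^2(\cF_{s+t})$, and step processes are dense among controls.

Under these identifications, the terminal state produced by $(\zeta,u)$ is $\omega\mapsto\Phi(\zeta(\omega),u(\omega))$. This holds for simple functions by linearity and uniqueness for \eqref{sys}, and in general by continuity. Hence $u$ steers $\zeta$ to $\xi$ exactly when, for a.e.\ $\omega$, the control $u(\omega)\in\cU'$ steers the vector $\zeta(\omega)$ to the vector $\xi(\omega)$. This forces $\|u(\omega)\|^2\ge q_\tau(\zeta(\omega),\xi(\omega))$. Conversely, if $(\zeta,\xi)\in\cR_\tau$ a.s., equality is achieved by taking for $u(\omega)$ the minimal norm control. This choice is a linear function of $(\zeta(\omega),\xi(\omega))$, so it is measurable and square integrable.
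\end{proof}

We shall often use the following consequence of the uniqueness of semimartingale decompositions: \emph{if an It\^o process stays in a subspace, then its drift and diffusion coefficients lie in that subspace almost everywhere.}

Define $\cV_0=\R^n$ and $\cV_{k+1}=\Gamma(\cV_k,\cN)$. Part (i) of the next lemma shows that these are subspaces. They decrease, so $\cV:=\cV_n$ satisfies $\cV=\Gamma(\cV,\cN)$.

\begin{lemma}\label{geom}
{\rm(i)} For every $\tau>0$ we have $\cN=\{a\mid(a,0)\in\cR_\tau\}$. Every trajectory that ends at $0$ stays in $\cN$. Moreover, $\cN\subset\Gamma(\cN,\cN)$ and $\cN\subset\cV$.

{\rm(ii)} If $u$ steers $a\in\R^n$ to $b\in\R^n$ at time $\tau$, then $x(t)-\E x(t)\in\cN$ and $x(t)\in\cV$ on $[0,\tau]$. Also, $Ax+Bu\in\cV$ and $C_jx+D_ju\in\cN$ a.e.
\end{lemma}

\begin{proof}
{\bf(1)} The subspaces $\cN^\tau=\{a\mid(a,0)\in\cR_\tau\}$ increase with $\tau$, so they are constant on some interval $(0,2\delta]$. By \eqref{DP}, $\cN^{s+\tau}$ consists of the states that can be steered into $\cN^\tau$ at time $s$. Hence $\cN^{s+\delta}=\cN^{s+2\delta}$ for all $s\ge0$, and monotonicity gives $\cN^\tau=\cN$ for all $\tau$.

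By Lemma \ref{dp}, a trajectory from $a\in\cN$ to $0$ stays in $\cN$. Its drift and diffusion coefficients therefore lie in $\cN$, so $x(t)\in\Gamma(\cN,\cN)$ a.e. By continuity, $a\in\Gamma(\cN,\cN)$. Induction now gives $\cN\subset\cV_k$ for all $k$.

{\bf(2)} In the situation of (ii), Lemma \ref{dp} gives $(x(t),b)\in\cR_{\tau-t}$ a.s.\ for $t<\tau$. Subtracting the expectation, we get $x(t)-\E x(t)\in\cN$. The diffusion coefficients of this process are $C_jx+D_ju$, so they lie in $\cN$. If $x$ stays in $\cV_k$, then $Ax+Bu\in\cV_k$ a.e. Thus $x\in\cV_{k+1}$ a.e., and at all times by continuity. The claims follow by induction.
\end{proof}

Complete a basis of $\cN$ to a basis of $\cV$. Using $\cN\subset\Gamma(\cN,\cN)$ and $\cV=\Gamma(\cV,\cN)$ on the basis vectors, we find $F\in\R^{m\times n}$ such that, with $A_F=A+BF$,
\begin{equation}\label{friend}
A_F\cN\subset\cN,\qquad A_F\cV\subset\cV,\qquad (C_j+D_jF)\cV\subset\cN.
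\end{equation}
Let $p$ be the orthogonal projection of $\R^n$ onto $\cN^\perp$. Let $\bar A$ be the restriction of $pA_F$ to $p\cV=\cV\cap\cN^\perp$, so that $pA_F=\bar Ap$ on $\cV$. Finally, set
\[
U=\{v\in\R^m\mid Bv\in\cV,\ D_jv\in\cN\text{ for all }j\}.
\]
We call a trajectory \emph{confined} if $x(0)\in\cV$ and $v=u-Fx$ takes values in $U$. By Lemma \ref{geom}(ii) and \eqref{friend}, every trajectory joining two deterministic points is confined.

\begin{proposition}\label{relation}
We have $BU\subset\cN$. A confined trajectory stays in $\cV$ and satisfies
\begin{equation}\label{flow}
px(t)=e^{t\bar A}px(0).
\end{equation}
The set $\cE$ is a subspace of $\cV$, and for every $\tau>0$,
\begin{equation}\label{R}
\cR_\tau=\big\{(a,b)\in\R^n\times\cE\ \big|\ pa=e^{-\tau\bar A}pb\big\}.
\end{equation}
Condition {\rm(H1)} holds if and only if $\bar Ap\,\cE=\{0\}$.
\end{proposition}

\begin{proof}
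{\bf(1)} By \eqref{friend}, a confined trajectory stays in $\cV$, and
\begin{equation}\label{quot}
\mathrm d(px)=(\bar Apx+pBv)\rd t.
\end{equation}
Let $a\in BU$. Then $a$ lies in the controllable subspace of the deterministic system $\dot z=A_Fz+Bv$, with state space $\cV$ and control space $U$. So some deterministic $v$ steers $z(0)=a$ to $z(1)=0$. Apply $u=Fx+v$ to \eqref{sys}, with $x(0)=a$. Both $px$ and $pz$ solve \eqref{quot}, so $x(1)\in\cN$ a.s. By \eqref{DP}, $a\in\cN$. Thus $BU\subset\cN$, and \eqref{quot} reduces to \eqref{flow}.

{\bf(2)} Trajectories joining deterministic points are confined. This gives $\cE\subset\cV$ and the inclusion ``$\subset$'' in \eqref{R}.

Conversely, let $b\in\cE$ and $pa=e^{-\tau\bar A}pb$; note that then $a\in\cV$. Take a trajectory $x'$ that reaches $b$ at some time $\tau'>0$, and let $0<\e<\min\{\tau,\tau'\}$. The vector $a'=\E x'(\tau'-\e)$ satisfies $(a',b)\in\cR_\e$ and $pa'=e^{-\e\bar A}pb$. Start from $a$ and use the feedback $u=Fx$. By \eqref{flow}, $x(\tau-\e)\in a'+\cN$, so $(x(\tau-\e),b)\in\cR_\e$ a.s. Hence $(a,b)\in\cR_\tau$ by \eqref{DP}. This proves \eqref{R}. In particular $\cE$, being a projection of $\cR_1$, is a subspace.

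{\bf(3)} Let $b\in\cV$. If $\bar Apb=0$, the choice $u=Fb$ shows that $b\in\Gamma(\cN,\cN)$. Conversely, suppose that $Ab+Bu$ and all $C_jb+D_ju$ lie in $\cN$. Then $u-Fb\in U$, and hence $A_Fb=(Ab+Bu)-B(u-Fb)\in\cN$. So $\bar Apb=0$.
\end{proof}

We recall the classical theorem on stochastic linear-quadratic (LQ) control; see \cite[Chapter 6]{YZ}, and \cite{Tang} for multidimensional noise. Consider a linear SDE on a Euclidean space, with constant coefficients, drift $f(x,v)$ and diffusion coefficients $g_j(x,v)$. Let $\ell(x,v)$ be a nonnegative quadratic form with $\ell(0,v)>0$ for $v\ne0$, and let $\Pi_0\ge0$. Then the minimum of $\E\big[\int_0^s\ell(x,v)\rd t+|x(s)|^2_{\Pi_0}\big]$, for $x(0)=a$, equals $|a|^2_{\Pi(s)}$. Here $\Pi\ge0$ is the solution on $[0,\infty)$ of
\begin{equation}\label{ric}
\lan\dot\Pi a,a\ran=\min_v\Big\{\ell(a,v)+2\lan\Pi a,f(a,v)\ran+\sum_j|g_j(a,v)|_\Pi^2\Big\}\quad\text{for all }a,\qquad\Pi(0)=\Pi_0.
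\end{equation}
The right-hand side is rational in $\Pi$ and has no poles at positive semidefinite matrices. Therefore $\Pi$ is real analytic.

\begin{proposition}\label{Pi}
For each $\e>0$ there is a real analytic function $\Pi$ on $(\e,\infty)$, with values in the positive semidefinite $2n\times2n$ matrices, such that
\[
q_\tau(a,b)=|(a,b)|^2_{\Pi(\tau)}\qquad\text{for all }\tau>\e\text{ and }(a,b)\in\cR_\tau.
\]
\end{proposition}

\begin{proof}
Extend $q_\e|_{\cR_\e}$ to a nonnegative quadratic form $\tilde q$ on $\cV\times\R^n$. Let $(a,b)\in\cR_\tau$. A trajectory on $[0,\tau-\e]$ starting at $a$ satisfies $(x(\tau-\e),b)\in\cR_\e$ a.s.\ if and only if it is confined. Indeed, if it satisfies this condition, it can be continued to reach $b$, so it is confined. The converse follows from \eqref{flow} and \eqref{R}. Thus \eqref{DP} becomes
\[
q_\tau(a,b)=\inf_v\E\Big[\int_0^{\tau-\e}|Fx+v|^2\rd t+\tilde q\big(x(\tau-\e),b\big)\Big],
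\]
where $v$ ranges over all $U$-valued controls and there is no terminal constraint. Apply the LQ theorem to the state $(x,b)\in\cV\times\R^n$, whose second component is constant. Then shift time by $\e$ and extend the resulting operator by zero.
\end{proof}

We record the case $b=0$ for later use. Define the symmetric operator $P(\tau)$ on $\cN$ by $|a|^2_{P(\tau)}=q_\tau(a,0)$, and let
\[
\cK=\{(a,u)\mid a\in\cN,\ u-Fa\in U\}=\{(a,u)\mid a,\ Aa+Bu,\ C_ja+D_ju\in\cN\text{ for all }j\}.
\]
For an operator $Q\ge0$ on $\cN$, define the symmetric operator $\cH(Q)$ on $\cN$ by
\begin{equation}\label{H}
\lan\cH(Q)a,a\ran=\min_{u:\,(a,u)\in\cK}\Big\{|u|^2+2\lan Qa,Aa+Bu\ran+\sum_j|C_ja+D_ju|_Q^2\Big\},
\end{equation}
and write the minimizer as $u=\Theta(Q)a$. Both $\cH$ and $\Theta$ are rational functions of $Q$. The preceding proof, with state space $\cN$, gives
\begin{equation}\label{P}
\dot P=\cH(P)\quad\text{on }(0,\infty).
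\end{equation}
If $u$ steers $a$ to $0$ at time $\tau$, then $a=-\int_0^\tau e^{-tA}B\,\E u(t)\rd t$. Hence $P(\tau)>0$ for all $\tau$, and
\begin{equation}\label{lower}
|a|^2\le c\,\tau\,|a|^2_{P(\tau)}\qquad\text{for }a\in\cN,\ 0<\tau\le1.
\end{equation}

We can now describe the minimal norm function for a random target.

\begin{theorem}\label{alt}
For every system \eqref{sys}, every $x_0\in\R^n$ and every target $\xi$, exactly one of the following holds.
\begin{enumerate}
\item[\rm(I)] $N^2$ is finite and real analytic on $(T_0,\infty)$.
\item[\rm(II)] Each bounded interval contains only finitely many $T$ with $N(T)<\infty$.
\end{enumerate}
Under {\rm(H1)}, case {\rm(I)} holds as soon as $N(T)<\infty$ for one $T>T_0$.
\end{theorem}

\begin{proof}
{\bf(1)} The feasible times. If $\mathbb P(\xi\in\cE)<1$, then $N=\infty$ on $(T_0,\infty)$ by \eqref{DP} and \eqref{R}, and (II) holds. Suppose that $\xi\in\cE$ a.s. Put $L=L_{T_0}$, $\zeta=x(T_0;x_0,0)$ and
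\[
g(\tau)=e^{-\tau\bar A}p\xi-p\zeta,\qquad\tau\in\R.
\]
By \eqref{DP} and \eqref{R}, for $\tau>0$,
\begin{equation}\label{red}
N^2(T_0+\tau)=\inf\big\{\|u\|^2+\E q_\tau(\zeta+Lu,\xi)\ \big|\ u\in\cU_{T_0},\ pLu=g(\tau)\big\},
\end{equation}
and every $u$ satisfying the constraint has finite cost.

The function $g$ is analytic on $\R$. It takes values in the finite-dimensional space
\[
Y=\{Z\xi\mid Z\in\R^{n\times n}\}+\R\,p\zeta\subset L^2_{\cF_{T_0}}.
\]
Let $Y_0=Y\cap\operatorname{Ran}(pL)$. For $\tau>0$, $N(T_0+\tau)$ is finite if and only if the image of $g(\tau)$ in $Y/Y_0$ vanishes. If this image is not identically zero, it has finitely many zeros in each bounded interval, and (II) holds. Otherwise $g(\tau)\in Y_0$ for all $\tau$. Under (H1), $g$ is constant by Proposition \ref{relation}, so one feasible time $T>T_0$ puts us in this second situation.

{\bf(2)} Analyticity. Suppose that $g(\tau)\in Y_0$ for all $\tau$. Choose a linear map $S:Y_0\to\cU_{T_0}$ with $pLS=I$. It is bounded because $Y_0$ is finite-dimensional. The controls allowed in \eqref{red} are $u=Sg(\tau)+h$, where $h$ ranges over the Hilbert space $\ker(pL)$, which does not depend on $\tau$.

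Fix $\e>0$. By Proposition \ref{Pi}, for $\tau>\e$ the cost in \eqref{red} is
\[
\|Sg(\tau)+h\|^2+\E\big|\big(\zeta+LSg(\tau)+Lh,\ \xi\big)\big|^2_{\Pi(\tau)}
=\lan\Lambda(\tau)h,h\ran+2\lan f(\tau),h\ran+\gamma(\tau).
\]
Here $\gamma$ is a scalar, $f$ is a vector in $\ker(pL)$, and $\Lambda$ is a bounded self-adjoint operator on $\ker(pL)$. Each is a finite linear combination of fixed elements, with analytic coefficients. Since $\Pi\ge0$, we have $\Lambda(\tau)\ge I$, so $\Lambda(\tau)^{-1}$ is analytic too. Therefore
\[
N^2(T_0+\tau)=\gamma(\tau)-\lan\Lambda(\tau)^{-1}f(\tau),f(\tau)\ran
\]
is analytic for $\tau>\e$. As $\e$ is arbitrary, (I) holds.
\end{proof}

The H\"older estimate in \cite[Theorem 2.9]{Wang} also concerns the endpoint $T_0$. If $T_0=0$ and $x_0\ne\xi$, then $N(T)\to\infty$ as $T\downarrow0$, by Lemma \ref{lsc}. For $T_0>0$ that estimate improves as follows.

\begin{proposition}\label{endpoint}
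If {\rm(A)} holds and $T_0>0$, then $N^2|_{[T_0,\infty)}$ has a real analytic extension to a neighbourhood of $[T_0,\infty)$.
\end{proposition}

\begin{proof}
By Theorem \ref{alt}, only the point $T_0$ needs attention. We use twice the elementary Hilbert space identity
\begin{equation}\label{ls}
\min_u\big\{\|u\|^2+\lan\Sigma^{-1}(w+Ju),w+Ju\ran\big\}=\lan(\Sigma+JJ^*)^{-1}w,w\ran,
\end{equation}
where $J$ is bounded and $\Sigma$ is positive and boundedly invertible.

{\bf(1)} Under (A) we have $\cR_\tau=\R^{2n}$, $\cN=\R^n$ and $U=\R^m$, and $\bD$ is onto. Completing the square, write
\[
q_\tau(a,b)=|a-G(\tau)b|^2_{P(\tau)}+|b|^2_{H(\tau)},\qquad H(\tau)\ge0,
\]
and put $\Sigma=P^{-1}$. By the proof of Proposition \ref{Pi}, $q_\tau$ satisfies the differential equation in \eqref{ric}. Substitute $a=\Sigma y+Gb$ and $w=\bC a-\bD B^\top y$. By \eqref{ls}, that equation becomes
\begin{align*}
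-\lan\dot\Sigma y,y\ran-2\lan\dot Gb,y\ran+\lan\dot Hb,b\ran
&=\min_u\Big\{|u|^2+2\lan y,Aa+Bu\ran+\sum_j|C_ja+D_ju|_P^2\Big\}\\
&=2\lan y,Aa\ran-|B^\top y|^2+\big\lan(I_d\otimes\Sigma+\bD\bD^\top)^{-1}w,w\big\ran
\end{align*}
for all $y,b\in\R^n$. This is an autonomous differential equation for $(\Sigma,G,H)$. Its right-hand side is analytic near $(0,I,0)$, because $\bD\bD^\top>0$.

{\bf(2)} By \eqref{lower}, $\Sigma(\tau)\to0$ as $\tau\downarrow0$. Choose $F_0$ with $\bC+\bD F_0=0$. The feedback $u=F_0x$ steers $a_\tau=e^{-\tau(A+BF_0)}b$ to $b$, so $q_\tau(a_\tau,b)\le c\tau|b|^2$ for $\tau\le1$. It follows that $H(\tau)\to0$ and, by \eqref{lower}, that $G(\tau)\to I$. Hence $(\Sigma,G,H)$ extends analytically across $\tau=0$, with value $(0,I,0)$ there.

{\bf(3)} Let $L=L_{T_0}$ and $\zeta=x(T_0;x_0,0)$. For $\tau>0$, \eqref{DP} and \eqref{ls} give
\[
N^2(T_0+\tau)=\E\big\lan(\Sigma(\tau)+LL^*)^{-1}(\zeta-G(\tau)\xi),\ \zeta-G(\tau)\xi\big\ran+\E\lan H(\tau)\xi,\xi\ran.
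\]
By (A), $L$ is onto, so $LL^*$ is boundedly invertible. The right-hand side is therefore analytic near $\tau=0$. Its value at $0$ is $\E\lan(LL^*)^{-1}(\zeta-\xi),\zeta-\xi\ran=N^2(T_0)$.
\end{proof}

We turn to the equivalence of the two problems, first for fixed data.

\begin{proposition}\label{pairs}
Fix $x_0$ and a target $\xi$.
\begin{enumerate}
\item[\rm(i)] If $0<T(M)<\infty$, then $(TP)^M$ and $(NP)^{T(M)}$ are equivalent if and only if $N(T(M))=M$ or {\rm(H2)} holds.
\item[\rm(ii)] In case {\rm(I)}, they are equivalent for every $M$ with $T_0<T(M)<\infty$.
\item[\rm(iii)] In case {\rm(II)}, if {\rm(H2)} fails, they are equivalent for at most countably many $M$ with $T_0<T(M)<\infty$. Moreover, if $T_0<T(M)<\infty$, then for all $M'>M$ close enough to $M$ we have $T(M')=T(M)$, and $(TP)^{M'}$ is not equivalent to $(NP)^{T(M')}$.
\end{enumerate}
\end{proposition}

\begin{proof}
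{\bf(1)} We show that, for any $T>0$, (H2) is equivalent to $\ker L_T=\{0\}$. If (H2) holds and $L_Tu=0$, the trajectory stays in $\cN=\{0\}$. So $Bu=0$ and $\bD u=0$ a.e., and $u=0$.

Conversely, a nonzero vector in $\ker B\cap\ker\bD$ gives a nonzero constant control in $\ker L_T$. If $0\ne a\in\cN$, let $u_\tau$ steer $a$ to $0$ at time $\tau\le T$, and extend it by zero. Then $u_\tau-u_T\in\ker L_T$. By \eqref{lower}, this control is nonzero for small $\tau$.

{\bf(2)} Let $T=T(M)\in(0,\infty)$. By Lemma \ref{lsc}, $N(T)\le M$. So the minimal norm control $u^*$ exists, and its zero extension is a minimal time control. This gives (i) and (iii) of Definition \ref{def-eq}. The restrictions of minimal time controls to $(0,T)$ are exactly the controls
\[
u^*+h,\qquad h\in\ker L_T,\quad\|h\|^2\le M^2-N^2(T).
\]
They all equal $u^*$ if and only if $N(T)=M$ or $\ker L_T=\{0\}$. This proves (i).

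{\bf(3)} By \eqref{TM}, $N(t)>M$ for $t<T(M)$. In case (I), continuity at $T(M)>T_0$ then gives $N(T(M))=M$, which proves (ii).

In case (II), $N$ takes at most countably many values, so the first claim of (iii) follows from (i). Only finitely many $t<T(M)$ have $N(t)<\infty$. Hence $M_1=\inf_{t<T(M)}N(t)>M$. For $M<M'<M_1$ we get $T(M')=T(M)$ and $N(T(M'))\le M<M'$. Now apply (i).
\end{proof}

\begin{theorem}\label{main}
System \eqref{sys} has property {\rm(E)} if and only if {\rm(H1)} or {\rm(H2)} holds.
\end{theorem}

\begin{proof}
Under (H2), property (E) follows from Proposition \ref{pairs}(i). Assume (H1), and let $T_0<T(M)<\infty$. Then $N(T(M))\le M$ by Lemma \ref{lsc}, so case (I) of Theorem \ref{alt} holds. Proposition \ref{pairs}(ii) gives the equivalence.

Suppose now that both conditions fail. By Proposition \ref{relation}, there is $b\in\cE$ with $\bar Apb\ne0$. Choose $\tau>0$ such that $x_0:=e^{-\tau\bar A}pb\ne pb$, and let $\xi=b$, so that $T_0=0$. By \eqref{R}, $M:=N(\tau)$ is finite. Since $px_0=x_0\ne pb$, we also have $N(t)=\infty$ for all small $t\ge0$. Thus case (II) holds and $0<T(M)\le\tau$. By Proposition \ref{pairs}(iii), (E) fails.
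\end{proof}

\begin{corollary}\label{null}
Every null controllable system \eqref{sys} has property {\rm(E)}. For such a system and any $x_0$, $N^2$ is finite and real analytic on $(T_0,\infty)$ if $\xi\in\cE$ a.s., and is identically infinite there otherwise.
\end{corollary}

\begin{proof}
Here $\Gamma(\cN,\cN)=\R^n$, so (H1) holds. Also $p=0$, so the constraint in \eqref{red} is void.
\end{proof}

\begin{remark}
(1) The scalar system $\mathrm dx=u\rd t$, with $d=1$, is covered by Corollary \ref{null} but does not satisfy (A). Take $\xi=W(T_0)$ with $T_0>0$, and write $u(t)=\E u(t)+\int_0^tk(t,s)\rd W(s)$. For $T>T_0$, the terminal constraint reads $\int_0^T\E u\rd t=-x_0$ and $\int_s^Tk(t,s)\rd t=1_{\{s<T_0\}}$. The Cauchy--Schwarz inequality gives
\[
N^2(T)=\frac{x_0^2}{T}+\log\frac{T}{T-T_0}.
\]
So null controllability cannot replace (A) in Proposition \ref{endpoint}.

(2) Constant vectors may be added to the drift and diffusion coefficients of \eqref{sys}, which allows additive noise. One adjoins a state component that is constantly $1$, and Theorem \ref{alt} applies. If the homogeneous system is null controllable, the enlarged system has $\cN=\R^n\times\{0\}$ and $\Gamma(\cN,\cN)=\R^{n+1}$, so (E) holds as well.
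\end{remark}

\section{Minimal time and norm control problems with zero target}\label{sec-zero}

For $\xi=0$, no condition on the system is needed. If $x_0\notin\cN$, neither problem has an admissible control, and the case $x_0=0$ is trivial. The next theorem treats all other initial states. In \cite[Corollary 3.4]{Wang}, strict monotonicity is stated under (A), up to the first time $T_{sup}$ at which $N$ reaches its limit. The theorem shows in particular that $T_{sup}=\infty$.

\begin{theorem}\label{zero}
Let $\xi=0$ and $x_0\in\cN\setminus\{0\}$, and put $\widehat N=\inf_{T>0}N(T)$. Then $N$ is a real analytic, strictly decreasing bijection of $(0,\infty)$ onto $(\widehat N,\infty)$. Its inverse is $M\mapsto T(M)$, and $T(M)=\infty$ for $M\le\widehat N$. For every $T>0$, Problems $(TP)^{N(T)}$ and $(NP)^T$ are equivalent.
\end{theorem}

\begin{proof}
By \eqref{P}, the function $N(T)=|x_0|_{P(T)}>0$ is analytic. It is nonincreasing, because null controls can be extended by zero. By \eqref{lower}, it tends to $\infty$ as $T\downarrow0$. A nonconstant analytic function is not constant on any interval, so $N$ decreases strictly. The statements on $T(M)$ follow from \eqref{TM}, and the equivalence follows from Proposition \ref{pairs}(i).
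\end{proof}

\section{An algebraic form of the equivalence criterion}\label{sec-alg}

To apply Theorem \ref{main} to a given system, one needs $\cN$ and $\cE$. The first can be computed from the results of \cite{LW}; see Remark \ref{decide}. This section determines the second. We begin by showing that $b$ is reachable exactly when the noise along a mean path ending at $b$ can be cancelled with finite energy.

\begin{lemma}\label{mean}
Fix $\tau>0$. A vector $b$ belongs to $\cE$ if and only if there is a deterministic $w\in L^2(0,\tau;\R^m)$ such that the solution of
\begin{equation}\label{back}
\dot z=-Az-Bw,\qquad z(0)=b,
\end{equation}
stays in $\cV$, the functions $\sigma_j=C_jz+D_jw$ take values in $\cN$, and
\begin{equation}\label{weight}
\sum_j\int_0^\tau|\sigma_j(s)|^2_{P(s)}\rd s<\infty.
\end{equation}
\end{lemma}

\begin{proof}
Let $(z,w)$ solve \eqref{back}, with $\sigma_j\in\cN$. The pair $x(t)=z(\tau-t)+y(t)$, $u(t)=w(\tau-t)+v(t)$ solves \eqref{sys} with $x(0)=z(\tau)$ if and only if
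\begin{equation}\label{y}
\mathrm dy=(Ay+Bv)\rd t+\sum_j\big[C_jy+D_jv+\sigma_j(\tau-t)\big]\rd W_j,\qquad y(0)=0.
\end{equation}
Suppose that $(y,v)$ takes values in $\cK$ and has mean zero. Apply It\^o's formula to $|y(t)|^2_{P(\tau-t)}$. The cross terms with $\sigma_j$ have mean zero, so \eqref{H} and \eqref{P} give, for $t<\tau$,
\begin{equation}\label{ito}
\E|y(t)|^2_{P(\tau-t)}+\E\int_0^t|v(s)|^2\rd s\ \ge\ \sum_j\int_{\tau-t}^\tau|\sigma_j(s)|^2_{P(s)}\rd s.
\end{equation}
Equality holds if $v=\Theta(P(\tau-\cdot))y$.

{\bf(1)} Necessity. By \eqref{R}, some trajectory $(x,u)$ reaches $b$ at time $\tau$. Let $(z,w)(s)=(\E x,\E u)(\tau-s)$. By Lemma \ref{geom}(ii), $z\in\cV$ and $\sigma_j\in\cN$. The centred pair $(y,v)$ lies in $\cK$, since $y\in\cN$ and the trajectory is confined. Because $q_{\tau-t}$ is quadratic on $\cR_{\tau-t}$, Lemma \ref{dp} gives
\[
\E|y(t)|^2_{P(\tau-t)}=\E q_{\tau-t}(x(t),b)-q_{\tau-t}(\E x(t),b)\le\|u\|^2.
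\]
Letting $t\uparrow\tau$ in \eqref{ito} proves \eqref{weight}.

{\bf(2)} Sufficiency. Solve \eqref{y} in $\cN$ on $[0,\tau)$ with the feedback $v=\Theta(P(\tau-\cdot))y$. The gain is deterministic and locally bounded, so $(y,v)$ has mean zero, and equality holds in \eqref{ito}. By \eqref{weight} and \eqref{lower}, $v\in\cU_\tau$ and $\E|y(t)|^2\to0$ as $t\uparrow\tau$. Hence $u\in\cU_\tau$ and $x(\tau)=b$.
\end{proof}

Next we replace $P$ by an algebraic object. We use two standard facts of real algebraic geometry \cite{BCR}. By the Tarski--Seidenberg theorem, a set defined by polynomial inequalities, Boolean operations and real quantifiers is semialgebraic. By Puiseux's theorem, a semialgebraic function of one variable $\lambda$ is given, for large $\lambda$, by a convergent series in integer powers of $\lambda^{-1/\nu}$, for some integer $\nu\ge1$, with only finitely many positive powers of $\lambda$.

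\begin{lemma}\label{are}
For $\lambda\ge1$, the algebraic Riccati equation
\begin{equation}\label{ARE}
2\lambda Q+I+\cH(Q)=0
\end{equation}
on $\cN$ has a least positive semidefinite solution $Q_\lambda$. This solution is positive definite, and it is nondecreasing and semialgebraic in $\lambda$. There are $c,\kappa,\lambda_0\ge1$ such that, for $\mu\ge\lambda\ge\lambda_0$,
\begin{equation}\label{comp}
Q_\mu\le(\mu/\lambda)^\kappa Q_\lambda,\qquad c^{-1}P(1/\lambda)\le Q_\lambda\le c\,P(1/\lambda).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\cN\ne\{0\}$.

{\bf(1)} Existence. Minimize $\E\int_0^se^{2\lambda t}(|x|^2+|u|^2)\rd t$ over the trajectories with values in $\cK$ and $x(0)=a$. By the LQ theorem, applied to $e^{\lambda t}(x,u)$, the minimum is $|a|^2_{R(s)}$, where
\[
\dot R=2\lambda R+I+\cH(R),\qquad R(0)=0.
\]
This value is nondecreasing in $s$ and in $\lambda$. Since $\dot R(0)\ge I$, we have $R(s)>0$ for $s>0$. Testing with the minimal norm null control for time $1/\lambda$, and using \eqref{lower}, we get
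\[
|a|^2_{R(s)}\le c\big(|a|^2+|a|^2_{P(1/\lambda)}\big)\le c'|a|^2_{P(1/\lambda)},
\]
with constants independent of $s$ and $\lambda$. So $R(s)$ increases to a limit $Q_\lambda\le c'P(1/\lambda)$ as $s\to\infty$. This limit is an equilibrium, that is, a solution of \eqref{ARE}.

Any solution $Q\ge0$ of \eqref{ARE} is a constant solution of the same differential equation. It therefore represents the value of the same problem with an additional nonnegative terminal cost. Hence $Q\ge R(s)$ for all $s$, and $Q_\lambda$ is the least solution. This description shows that $Q_\lambda$ is semialgebraic in $\lambda$.

{\bf(2)} Growth. By Puiseux's theorem, there are $\kappa,\lambda_0\ge1$ such that $Q_\lambda$ is smooth for $\lambda\ge\lambda_0$, and
\[
\operatorname{tr}\big(Q_\lambda^{-1/2}Q_\lambda'Q_\lambda^{-1/2}\big)=(\log\det Q_\lambda)'\le\kappa/\lambda.
\]
As $Q_\lambda'\ge0$, this implies $Q_\lambda'\le(\kappa/\lambda)Q_\lambda$. Integration gives the first inequality in \eqref{comp}.

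{\bf(3)} The lower bound on $Q_\lambda$. Let $\tau\le1/\lambda_0$ and $\lambda(t)=\kappa/(\tau-t)$, so that $\dot\lambda=\lambda^2/\kappa$. Start from $a\in\cN$ and use $u=\Theta(Q_{\lambda(t)})x$ on $[0,\tau)$. For $\phi(t)=\E|x(t)|^2_{Q_{\lambda(t)}}$, It\^o's formula, \eqref{ARE} and Step (2) give
\[
\dot\phi+\E|u|^2=\E\big\lan(\dot\lambda Q_\lambda'-2\lambda Q_\lambda-I)x,x\big\ran\le-\lambda(t)\phi.
\]
Thus $\|u\|^2\le\phi(0)$, and $\phi(t)\to0$ as $t\uparrow\tau$. Since $Q_{\lambda(t)}\ge Q_1>0$, the control $u$ steers $a$ to $0$ at time $\tau$. Hence $P(\tau)\le Q_{\kappa/\tau}\le\kappa^\kappa Q_{1/\tau}$.
\end{proof}

Define an increasing sequence of subspaces by
\begin{equation}\label{flag}
\cN_k=\big\{a\in\cN\ \big|\ |a|^2_{Q_\lambda}=o(\lambda^{2k+1})\text{ as }\lambda\to\infty\big\},\qquad k=0,1,2,\dots
\end{equation}
By \eqref{lower} and \eqref{comp}, $\cN_0=\{0\}$ and $\cN_k=\cN$ for large $k$. If $a\in\cN_k$, Puiseux's theorem improves the bound in \eqref{flag} to $O(\lambda^{2k+1-\delta})$ for some $\delta>0$. Therefore
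\begin{equation}\label{int}
\int_0^1s^{2k}|a|^2_{P(s)}\rd s<\infty\qquad\text{for }a\in\cN_k.
\end{equation}

\begin{theorem}\label{E-thm}
Let $K\ge1$ satisfy $\cN_K=\cN$, and define
\[
\cE_K=\cV,\qquad\cE_k=\Gamma(\cE_{k+1},\cN_k)\quad\text{for }k=K-1,\dots,0.
\]
Then $\cE=\cE_0$. Consequently, {\rm(E)} holds if and only if $\cE_0\subset\Gamma(\cN,\cN)$ or {\rm(H2)} holds.
\end{theorem}

\begin{proof}
By definition, $b\in\cE_0$ means that there are vectors $b_k,u_k$ with $b_K\in\cV$ and
\begin{equation}\label{chain}
b_0=b,\qquad b_{k+1}=Ab_k+Bu_k,\qquad C_jb_k+D_ju_k\in\cN_k
\end{equation}
for $0\le k<K$. If \eqref{chain} holds for all $k\ge0$, then $b_K\in\cV_n=\cV$ automatically.

{\bf(1)} The inclusion $\cE_0\subset\cE$. Take such vectors $b_k,u_k$. Since $\Gamma(\cV,\cN)=\cV$, all the $b_k$ lie in $\cV$. So $v_k=u_k-Fb_k\in U$. Solve \eqref{back} with
\[
w(s)=Fz(s)+\sum_{k<K}\frac{(-s)^k}{k!}v_k.
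\]
By \eqref{friend}, $z\in\cV$ and $\sigma_j\in\cN$. By induction, $z^{(k)}(0)=(-1)^kb_k$ and $w^{(k)}(0)=(-1)^ku_k$ for $k<K$. Hence
\[
\sigma_j(s)=\sum_{k<K}\frac{(-s)^k}{k!}(C_jb_k+D_ju_k)+O(s^K),
\]
with remainder in $\cN=\cN_K$. Now \eqref{int} gives \eqref{weight} with $\tau=1$, and so $b\in\cE$.

{\bf(2)} A Laplace transform estimate. For the converse, let $b\in\cE$, and take $(z,w)$ from Lemma \ref{mean} with $\tau=1/\lambda_0$. Continue it for $s>\tau$ by $w=Fz$. Then $\sigma_j\in\cN$ on $(0,\infty)$, and $z,w$ grow at most exponentially for $s>\tau$. For large $\lambda$, the Laplace transforms $(X,V)=(\hat z(\lambda),\hat w(\lambda))$ satisfy
\begin{equation}\label{aff}
(\lambda I+A)X+BV=b,\qquad C_jX+D_jV\in\cN\quad\text{for all }j.
\end{equation}
We claim that
\begin{equation}\label{small}
|V|^2+\sum_j|C_jX+D_jV|^2_{Q_\lambda}=o(1/\lambda).
\end{equation}
The integrals over $(\tau,\infty)$ are exponentially small, while $Q_\lambda$ grows polynomially, so they can be ignored. For $s\le\tau$ and $\lambda\ge\lambda_0$, monotonicity and \eqref{comp} give $Q_\lambda\le c(1+\lambda s)^\kappa P(s)$. By the Cauchy--Schwarz inequality,
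\[
\lambda\Big|\int_0^\tau e^{-\lambda s}\sigma_j(s)\rd s\Big|^2_{Q_\lambda}
\le c\int_0^\infty e^{-r}(1+r)^\kappa\rd r\int_0^\tau e^{-\lambda s}|\sigma_j(s)|^2_{P(s)}\rd s.
\]
This tends to $0$ by \eqref{weight} and dominated convergence. The same argument without weights applies to $w$, and \eqref{small} follows.

{\bf(3)} A semialgebraic solution. For large $\lambda$, let $(X(\lambda),V(\lambda))$ now denote the minimizer of the left-hand side of \eqref{small} on the nonempty affine space \eqref{aff}. It exists and is unique because $\lambda I+A$ is invertible. It is semialgebraic in $\lambda$ and still satisfies \eqref{small}. In particular, $V=o(\lambda^{-1/2})$ and $X=b/\lambda+o(\lambda^{-3/2})$. The Puiseux expansions therefore have the form
\[
X(\lambda)=\sum_rX_r\lambda^{-r-1},\qquad V(\lambda)=\sum_rV_r\lambda^{-r-1},\qquad r\in\tfrac1\nu\mathbb Z,\quad r>-\tfrac12,
\]
with $X_0=b$. Comparing coefficients in \eqref{aff}, we find that $S_{j,r}:=C_jX_r+D_jV_r\in\cN$ for all $r$, and that
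\begin{equation}\label{rec}
X_{k+1}+AX_k+BV_k=0\qquad\text{for all integers }k\ge0.
\end{equation}

{\bf(4)} Separation of the terms. Let $S_j(\lambda)=C_jX(\lambda)+D_jV(\lambda)$. For fixed $\theta\ge1$, monotonicity and \eqref{small} give
\[
|S_j(\theta\lambda)|_{Q_\lambda}\le|S_j(\theta\lambda)|_{Q_{\theta\lambda}}=o(\lambda^{-1/2}).
\]
The terms of $S_j(\theta\lambda)$ with $r\ge K$ add up to a vector in $\cN$ of size $O(\lambda^{-K-1})$. Its $Q_\lambda$-norm is $o(\lambda^{-1/2})$, because $\cN_K=\cN$. Thus
\[
\Big|\sum_{r<K}\theta^{-r-1}\lambda^{-r-1}S_{j,r}\Big|_{Q_\lambda}=o(\lambda^{-1/2}).
\]
This sum is finite. Take $\theta=1,2,4,\dots$ and invert the Vandermonde matrix with the distinct nodes $2^{-r-1}$. We obtain $\lambda^{-r-1}|S_{j,r}|_{Q_\lambda}=o(\lambda^{-1/2})$ for each $r<K$. So $S_{j,k}\in\cN_k$ for the integers $0\le k<K$, and this is also true for $k\ge K$. By \eqref{rec}, the vectors $(b_k,u_k)=(-1)^k(X_k,V_k)$ satisfy \eqref{chain} for all $k\ge0$. Hence $b\in\cE_0$.

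The last assertion now follows from Theorem \ref{main}.
\end{proof}

\begin{remark}\label{decide}
(1) The space $\cN$ is obtained by iterating the criterion of \cite{LW}, whose recursion goes back to \cite{Goreac}. Let $\cO_0=\R^n$, and let $\cO_{k+1}$ consist of those $y\in\cO_k$ for which there are $y_j\in\cO_k$ with
\[
B^\top y+\sum_jD_j^\top y_j=0,\qquad A^\top y+\sum_jC_j^\top y_j\in\cO_k.
\]
By \cite[Theorem 3]{LW}, \eqref{sys} is null controllable if and only if $\cO_n=\{0\}$. In any case $\cN\perp\cO_n$. Indeed, as in the proof of \cite[Lemma 9]{LW}, choose the $y_j$ linearly in $y\in\cO_n$ and solve $\mathrm dy=-(A^\top y+\sum_jC_j^\top y_j)\rd t+\sum_jy_j\rd W_j$ in $\cO_n$. Then $\E\lan x(t),y(t)\ran$ is constant along every trajectory.

Now start with $X=\R^n$. If $X\not\subset\Gamma(X,X)$, replace $X$ by $X\cap\Gamma(X,X)$. Otherwise, after a feedback transformation, the trajectories staying in $X$ form a system of type \eqref{sys} on $X$. By Lemma \ref{geom}(i), its null controllable subspace is still $\cN$. If its space $\cO_n$ is zero, then $X=\cN$. If not, replace $X$ by the orthogonal complement of $\cO_n$ in $X$. Each replacement preserves $X\supset\cN$ and lowers $\dim X$, so the procedure ends.

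(2) Suppose that the coefficients of \eqref{sys} are real algebraic numbers. Each $\cN_k$ is defined by a first-order formula, so effective quantifier elimination finds $\cN_0,\cN_1,\dots$ until $\cN_K=\cN$. Theorem \ref{E-thm} then decides (E) in finitely many steps.
\end{remark}

\begin{example}
Property (E) can depend on where the noise enters. For $\alpha,\beta\in\R$ and $d=1$, consider
\[
\mathrm dx_1=u\rd t+\alpha x_3\rd W,\qquad\mathrm dx_2=x_1\rd t+\beta x_3\rd W,\qquad\mathrm dx_3=x_4\rd t,\qquad\mathrm dx_4=-x_3\rd t.
\]
With $e_1,\dots,e_4$ the coordinate vectors, $\cN=\Gamma(\cN,\cN)=\operatorname{span}\{e_1,e_2\}$ and $\cV=\R^4$. So the system is not null controllable, and (H2) fails. On $\cN$ it is the double integrator, for which
\[
|a|^2_{P(\tau)}=\frac{4a_1^2}{\tau}+\frac{12a_1a_2}{\tau^2}+\frac{12a_2^2}{\tau^3}.
\]
By \eqref{comp}, $\cN_1=\R e_1$ and $\cN_2=\cN$. Theorem \ref{E-thm} gives
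\[
\cE=\{b\in\R^4\mid\alpha b_3=\beta b_3=\beta b_4=0\}.
\]
Hence (E) holds if and only if $\beta\ne0$. When $\beta=0$, take $x_0=-e_4$ and $\xi=e_4$. By \eqref{R}, the target is reachable exactly at the odd multiples of $\pi$. For every $M>N(\pi)$ we have $T(M)=\pi$, and Problems $(TP)^M$ and $(NP)^\pi$ are not equivalent.
\end{example}

\end{document}
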